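# Randomized evaluation complexity of quasi efficient solutions in Lipschitz multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations of the objective mapping are needed to locate a $(C,h)$-quasi efficient solution of a nonconvex multiobjective problem. Fix a compact feasible set in $\mathbb R^m$, the error $h(x,z)=\varepsilon\|x-z\|$ and a set $C$ whose closed convex hull misses the origin. We give a randomized algorithm that, for every 1-Lipschitz objective, comes within distance $2^{-k}$ of a solution after $O(k^{(m+7)/4})$ evaluations. If in addition $m\ge3$, the feasible set is solid, $C$ is coradiant and $\varepsilon$ is small, then every randomized algorithm needs $k^{(m+2)/4}$ evaluations, up to logarithmic factors, even with access to derivatives. Under these assumptions the cost is polynomial in the number of digits, of degree $m/4$ up to an additive constant that we do not determine. For solid convex feasible sets we also show that the linear error is critical among the powers of the distance.

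**Keywords** Multiobjective optimization · Quasi efficiency · Ekeland variational principle · Oracle complexity · Randomized algorithms

**Mathematics Subject Classification (2020)** 90C29 · 90C26 · 90C60 · 49J52

## 1 Introduction

Quasi efficient solutions go back to Ekeland's variational principle [8] and to its multiobjective use by Loridan [16]. A feasible point is accepted when no competitor improves on it by an amount proportional to the distance between the two. After several extensions, among them [10], Huerga, Jiménez, Luc and Novo [12] placed these solutions and the approximate solutions with a fixed error in one scheme, that of $(C,h)$-quasi efficiency. The set $C$ says what counts as an improvement, and $h(x,z)$ is the error allowed between $x$ and $z$.

This scheme invites a comparison of costs. For Lipschitz objectives in $m$ variables, a fixed error $2^{-k}$ costs about $2^{km}$ evaluations [17]. Locating a solution for $h(x,z)=\varepsilon\|x-z\|$ within distance $2^{-k}$, by global minimization followed by Ekeland's principle, costs as much. On the other hand, [12, Theorem 1] says that for coradiant $C$ a point is quasi efficient exactly when it is approximately efficient, with error $\varepsilon r$, on the ball of each radius $r$ around it. Each of these conditions can be tested, up to a constant factor in the error, with a bounded number of evaluations. This suggests a cost linear in $k$.

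We show that neither guess is right. Let $N_k$ be the number of evaluations that a randomized algorithm needs to come within $2^{-k}$ of a solution. Suppose that the feasible set is compact and solid, $m\geq3$, $C$ is coradiant, $0\notin\operatorname{cl}\operatorname{conv}C$ and $\varepsilon$ is small. Then, with these data fixed,

$$
k^{(m+2)/4-o(1)}\le N_k\le O\big(k^{(m+7)/4}\big). \tag{1}
$$

The upper bound needs only compactness and the condition on the convex hull. Both bounds cover a single objective, that is, the computation of Ekeland points.

The closest published results that we know concern stationary points. Kornowski and Shamir proved that approaching an approximately stationary point of a Lipschitz function costs exponentially many queries in the dimension, and they pointed to grid search as the available method [14]. They also obtained a randomized lower bound of order $k$ in one variable [15, Theorem 4]. The recent lower bounds [7,13] concern the weaker notion of Goldstein stationarity. In fixed dimension, the works [4,11,18] assume a Lipschitz gradient. The logical strength of Ekeland's principle is studied in [9].

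Several of our tools are borrowed. Sums of shrinking penalties come from the smooth variational principles [3,6]. Certifying that a shrinking region contains a solution is the trapping idea of [4,11], and sampling to make a sublevel set small is due to Aldous [2]. The lower bound uses hidden random paths as in [1,2], a hidden channel as in [14], and the disclosure of one random direction per query as in [5]. To these we add penalties whose slopes add in squares, a backtracking scheme that makes sampling usable at all scales, and a random function that exploits the same addition in squares against the algorithm.

Section 2 fixes the model and reduces it to a scalar problem. Sections 3 and 4 prove the upper and the lower bound. Section 5 treats other error functions, and Section 6 concludes.

## 2 Preliminaries

All norms $\|\cdot\|$ are Euclidean, and $\mathrm B(x,r)$ is a closed ball. A set is solid if it has interior points. A set $C$ is coradiant if $\alpha C\subset C$ for all $\alpha\ge1$. We consider the problem

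$$
\operatorname{Min}\{f(x):x\in S\},
$$

where $S\subset\mathbb R^m$ is nonempty and compact, $f:\mathbb R^m\to\mathbb R^n$ is 1-Lipschitz, and $\mathbb R^n$ is ordered by a closed convex pointed cone $D\neq\{0\}$. Let $C\subset\mathbb R^n$ be nonempty with $C\cap(-D)=\emptyset$, and let $h\geq 0$ satisfy $h(x,z)>0$ for $x\ne z$.

**Definition 1** ([12]) A point $x_0\in S$ is $(C,h)$-quasi efficient, written $x_0\in\mathrm{QE}(f,S,C,h)$, if no $x\in S\setminus\{x_0\}$ satisfies $f(x_0)\in f(x)+h(x,x_0)C$.

The quasi weak efficient solutions are obtained by replacing $C$ with $\operatorname{int}C$. The quasi proper efficient solutions are the points of $\mathrm{QE}(f,S,C+\operatorname{int}D',h)$ for some solid pointed convex cone $D'$ with $D\setminus\{0\}\subset\operatorname{int}D'$ and $C\cap(-\operatorname{int}D')=\emptyset$.

An algorithm knows $S$, $C$ and $h$. It evaluates $f$ at adaptively chosen points and returns a point of $S$. Only evaluations are counted.

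**Definition 2** $N_k$ is the least $N$ for which some randomized algorithm, making at most $N$ evaluations, returns for every 1-Lipschitz $f$, with probability at least $2/3$, a point within distance $2^{-k}$ of $\mathrm{QE}(f,S,C,h)$. If there is no such $N$, then $N_k=\infty$.

Until Section 5 we take $h(x,z)=\varepsilon\|x-z\|$ with $\varepsilon>0$. Implied constants may depend on $m,S,C,\varepsilon$. Dilating $S$, and rescaling $f$ accordingly, only shifts $k$ by a constant.

Put $\kappa_C(\xi)=\inf_{q\in C}\langle\xi,q\rangle$. A unit vector $\xi$ with $\kappa_C(\xi)>0$ exists if and only if $0\notin\operatorname{cl}\operatorname{conv}C$. Part (a) of the next lemma combines Ekeland's argument with the linear scalarization of [12, Theorem 4].

**Lemma 1** *(a) Let $\|\xi\|=1$, $0<\beta\le\varepsilon\kappa_C(\xi)/4$ and $g=\langle\xi,f\rangle$. If $\bar x\in S$ satisfies*

$$
g(y)\ge g(\bar x)-2\beta\|y-\bar x\|-\sigma\quad\forall y\in S, \tag{2}
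$$

*then some $x^*\in\mathrm{QE}(f,S,C,h)$ satisfies $\|x^*-\bar x\|\le\sigma/\beta$. If $\xi$ is positive on $D\setminus\{0\}$, then $x^*$ is also quasi proper efficient.*

*(b) Let $C$ be coradiant, $q\in C$ and $f=g\,q/\|q\|$ with $g$ real valued. For any error function $h$, if $x,y\in S$ are distinct and $g(x)-g(y)\ge\|q\|h(y,x)$, then $x\notin\mathrm{QE}(f,S,C,h)$.*

*Proof* (a) Let $x^*$ minimize $g+3\beta\|\cdot-\bar x\|$ on $S$. By (2), $\beta\|x^*-\bar x\|\le\sigma$. By the triangle inequality, for $y\in S\setminus\{x^*\}$,

$$
g(x^*)-g(y)\le3\beta\|y-x^*\|<\kappa_C(\xi)h(y,x^*).
$$

Hence $f(x^*)-f(y)\notin h(y,x^*)C$. For the last assertion, repeat the argument with $C+\operatorname{int}D'$, where $D'=\{v:\langle\xi,v\rangle>0\}\cup\{0\}$.

(b) We have $f(x)-f(y)=h(y,x)\alpha q$ with $\alpha\ge1$, and $\alpha q\in C$. ∎

## 3 An upper bound

### 3.1 Penalties whose slopes add in squares

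We shall confine a minimizer by adding one small penalty at each scale. If $k$ penalties of slope $\gamma$ are added without care, their sum may have slope $k\gamma$. By stretching each one along the gradient of the preceding sum, we reduce this to the order of $\sqrt k\,\gamma$.

Let $\sigma_j=4\cdot64^{-j}$, and let $\gamma_j>0$ satisfy $1/2\le\gamma_{j+1}/\gamma_j\le2$. Given points $x_0,x_1,\dots$, put $\phi_0=0$ and define recursively

$$
p_j=\nabla\phi_j(x_j),\qquad M_j=\mathrm{Id}+\gamma_j^{-2}p_jp_j^{\top},\qquad |v|_j=\frac{\gamma_j}{\sigma_j}\langle v,M_j^{-1}v\rangle^{1/2},
$$

$$
E_j=\{x:|x-x_j|_j\le1\},\qquad \psi_j(x)=\sigma_j\min\{1,|x-x_j|_j^2\},\qquad \phi_{j+1}=\phi_j+\psi_j .
$$

The points form a *chain* if $|x_{j+1}-x_j|_j\le1/2$ for each $j$.

**Lemma 2** *Along a chain the vectors $p_j$ are well defined, and $\phi_j$ is Lipschitz on $\mathbb R^m$ with constant $(12\sum_{i<j}\gamma_i^2)^{1/2}$.*

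*Proof* For $x,x'\in\operatorname{int}E_j$, the vector $a=\nabla\psi_j(x)-\nabla\psi_j(x')$ satisfies

$$
\|a\|^2+\gamma_j^{-2}\langle a,p_j\rangle^2=\langle a,M_ja\rangle=4\gamma_j^2|x-x'|_j^2. \tag{3}
$$

We show by induction that $\phi_j$ is smooth on $\operatorname{int}E_j$ and that, on this set,

$$
\|\nabla\phi_j(x)-\nabla\phi_j(x')\|\le\gamma_j|x-x'|_j. \tag{4}
$$

This is trivial for $j=0$. If it holds for $j$, then by (3) the function $\phi_{j+1}$ satisfies the same inequality on $\operatorname{int}E_j$ with $3\gamma_j$ in place of $\gamma_j$. Since $\nabla\phi_{j+1}(x_j)=p_j$, we get $\|p_{j+1}-p_j\|\le3\gamma_j/2\le3\gamma_{j+1}$. Therefore, for every $a$,

$$
\langle a,M_{j+1}a\rangle^{1/2}\le2\langle a,M_ja\rangle^{1/2}+3\|a\|\le5\langle a,M_ja\rangle^{1/2}.
$$

Passing to inverses gives $|v|_j\le\frac{10}{64}|v|_{j+1}\le\frac16|v|_{j+1}$. Thus $E_{j+1}\subset\operatorname{int}E_j$ and $3\gamma_j|v|_j\le\gamma_{j+1}|v|_{j+1}$, which proves (4) for $j+1$.

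Now take $x'=x_j$ in (3) and (4). On $\operatorname{int}E_j$ we obtain

$$
\|\nabla\phi_{j+1}\|^2-\|\nabla\phi_j\|^2=2\langle p_j,\nabla\psi_j\rangle+2\langle\nabla\phi_j-p_j,\nabla\psi_j\rangle+\|\nabla\psi_j\|^2\le12\gamma_j^2 .
$$

Outside $E_j$ the function $\psi_j$ is constant. Summing bounds the gradient of the Lipschitz function $\phi_j$ almost everywhere. ∎

### 3.2 The algorithm

At each scale the algorithm takes the best of a random sample for an approximate minimizer. If a clearly better point turns up later, it lies in a sublevel set that the sample missed. That set is small on average, so the algorithm can afford to explore it.

**Theorem 1** *Let $\operatorname{diam}S\le1$, $0<\beta\le1$ and $k\ge3$. There is a randomized algorithm that, for every 1-Lipschitz $g:S\to\mathbb R$, always returns a point $\bar x\in S$ satisfying (2) with $\sigma=64^{-k}$. Its expected number of evaluations is $O(k^{(m+7)/4})$, with a constant depending only on $m$ and $\beta$.*

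*Proof* *Step 1: notation.* Put $L=\lceil\sqrt k/\log k\rceil$, $K=L\lceil k/L\rceil$, $s=\lceil K^{(m+1)/4}\rceil$, $\delta_j=\sigma_j/100$ and

$$
\gamma_j=\frac{\beta}{6\sqrt K}\max\big\{1,\ \sqrt L\,2^{-\operatorname{dist}(j,L\mathbb Z)}\big\}.
$$

Then $12\sum_{j<K}\gamma_j^2\le\frac{12}{36}(1+\frac53)\beta^2\le\beta^2$. By Lemma 2, each $\phi_j$ with $j\le K$ is $\beta$-Lipschitz, and $\|p_j\|\le1$.

So $E_{j-1}$ has $m-1$ semiaxes of length $O(\delta_j/\gamma_j)$ and one of length $O(\delta_j/\gamma_j^2)$. Its diameter is $O(K\delta_j)$, and its $\delta_j/2$-separated subsets have $O(\gamma_j^{-m-1})$ points.

For a chain in $S$, put $G_j=g+\phi_j$ and $v_j=G_j(x_j)$. The function $G_j$ is 2-Lipschitz, increases with $j$, and depends only on $x_0,\dots,x_{j-1}$. We say that $y$ *refutes level* $j$ if $G_j(y)<v_j-\sigma_j/4$.

If $y$ does not refute level $j-1$, then $\psi_{j-1}(y)\le G_j(y)-v_{j-1}+\sigma_{j-1}/4$. For such $y$,

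$$
G_j(y)\le v_{j-1}\ \Rightarrow\ |y-x_{j-1}|_{j-1}\le\tfrac12,\qquad
G_j(y)\le v_{j-1}+\tfrac{\sigma_j}4\ \Rightarrow\ y\in E_{j-1}. \tag{5}
$$

*Step 2: the invariant.* The algorithm keeps a chain $x_0,\dots,x_l$ and a compact set $X\subset S$ such that $x_l\in X$, $\operatorname{diam}X=O(K\delta_l)$ and

$$
G_l\ge v_l-\sigma_l/4\ \text{ on }X,\qquad G_l+\beta\operatorname{dist}(\cdot,X)\ge v_l\ \text{ on }S\setminus X. \tag{6}
$$

Initially $l=0$, $X=S$ and $x_0$ is arbitrary. Each round increases $l$. When $l=K$ we return $\bar x=x_K$. Since $\phi_K$ is $\beta$-Lipschitz, (6) then implies (2).

*Step 3: a round.* Let $l^+$ be the least multiple of $L$ greater than $l$. For $l<j\le l^+$, choose a maximal $\delta_j/2$-separated subset $Z_j$ of $X$.

For $j=l+1,\dots,l^+$ in turn, draw $s$ independent uniform points of the nonempty set $Z_j\cap E_{j-1}$. Let $x_j$ minimize $G_j$ among these points and $x_{j-1}$. Then $v_j\le v_{j-1}$, so by (5) the chain is extended unless $x_j$ refutes level $j-1$. The sampling ends in one of two ways, each of which starts a *scan*.

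- If $x_j$ refutes level $j-1$, scan level $j-1$ from $x_j$ with threshold $v_{j-1}$.
- If the chain is extended to $l^+$, scan level $l^+$ from $x_{l^+}$ with threshold $v_{l^+}+\sigma_{l^+}/4$.

A scan of level $j$ from $y_0$ with threshold $a$ starts with $Y=F=\{y_0\}$. As long as some $y\in X$ satisfies

$$
\operatorname{dist}(y,Y)>\delta_j+\tfrac\beta2\operatorname{dist}(y,F), \tag{7}
$$

choose $z\in Z_j$ with $\|z-y\|\le\delta_j/2$, evaluate $g(z)$ and add $z$ to $Y$. Add it also to $F$ if $G_j(z)<a$.

There is one exception. If $y_0$, or a point about to enter $F$, refutes level $j-1$, abandon the scan and scan level $j-1$ from that point with threshold $v_{j-1}$.

Each step adds a new point of the finite set $Z_j$, so every scan stops. By (6), no point of $X$ refutes level $l$. Hence a scan of some level $j>l$ is completed. In every scan

$$
G_j(y_0)\le\min\{v_j,\ a-\sigma_j/4\},\qquad a\le v_{j-1}+\sigma_j/4, \tag{8}
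$$

so (5) gives $F\subset E_{j-1}$, unless the scan is abandoned at once.

*Step 4: restoring the invariant.* After the completed scan, replace $x_j$ by a minimizer of $G_j$ on $F$, and call its value $v_j'$. By (5) and (8), $x_0,\dots,x_j$ is still a chain. Put

$$
X'=\{y\in X:\operatorname{dist}(y,F)\le2\delta_j\}.
$$

This set has diameter $O(K\delta_j)$, and on it $G_j\ge v_j'-4\delta_j\ge v_j'-\sigma_j/4$.

Let $y\in X\setminus X'$. Since (7) fails, some $z\in Y$ satisfies

$$
\|y-z\|\le\delta_j+\tfrac\beta2\operatorname{dist}(y,F)<\operatorname{dist}(y,F).
$$

Thus $z\notin F$ and $G_j(z)\ge a$. Using (8),

$$
G_j(y)\ge a-2\delta_j-\beta\operatorname{dist}(y,F)\ge a-4\delta_j-\beta\operatorname{dist}(y,X')\ge v_j'-\beta\operatorname{dist}(y,X').
$$

For $y\in S\setminus X$ the same bound follows from (6), because $G_j\ge G_l$, $X'\subset X$ and $v'_j\le v_l$. The invariant therefore holds with $j$ and $X'$ in place of $l$ and $X$.

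*Step 5: the cost.* Consider a scan of level $j$, and let $F$ be its final set. By (7), each new point $z$ is at distance at least $\delta_j/4+\frac\beta2\operatorname{dist}(z,F)$ from all earlier points of $Y$.

By comparing volumes, $O(|F|)$ points of $Y$ lie within $\delta_j$ of $F$. For $\rho=2^i\delta_j$, the number of points of $Y$ with $\rho\le\operatorname{dist}(z,F)<2\rho$ is likewise $O(|F|)$, and it is $O(1)$ when $\rho\ge\operatorname{diam}F$. Since $\operatorname{diam}F=O(K\delta_j)$ and $\operatorname{diam}X=O(64^LK\delta_j)$, the scan costs $O(|F|\log K+L)$ evaluations.

If $j=l^+$, then $|F|=O(\gamma_j^{-m-1})=O((K/L)^{(m+1)/2})$.

If $j<l^+$, each point of $F\setminus\{y_0\}$ belongs to $Z_j\cap E_{j-1}$ and has a smaller value of $G_j$ than all $s$ samples. Write $\zeta=|Z_j\cap E_{j-1}|=O(K^{(m+1)/2})$. When the samples are drawn, the expected number of such points is at most

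$$
\sum_{i=1}^{\zeta}(1-i/\zeta)^s\le\zeta/s=O(s).
$$

A round involves at most $L$ levels, each sampled and scanned at most once. Its expected cost is

$$
O\big(Ls\log K+L^2+(K/L)^{(m+1)/2}\log K\big)=O\big(k^{(m+3)/4}\big).
$$

There are at most $K=O(k)$ rounds. ∎

**Theorem 2** *If $0\notin\operatorname{cl}\operatorname{conv}C$, then $N_k=O(k^{(m+7)/4})$.*

*Proof* Rescale so that $\operatorname{diam}S\le1$. Choose a unit vector $\xi$ with $\kappa_C(\xi)>0$ and put $\beta=\min\{1,\varepsilon\kappa_C(\xi)/4\}$. Apply Theorem 1 to $\langle\xi,f\rangle$, and then Lemma 1(a). For large $k$ we have $64^{-k}/\beta\le2^{-k}$. Stopping at three times the bound on the expected cost leaves a success probability of at least $2/3$. ∎

*Remark 1* If $\xi$ can be chosen positive on $D\setminus\{0\}$, the located solution is quasi proper efficient. This is the case for $C=q+D$ with $q\in D\setminus\{0\}$. Applying the result to $f-A$, for a fixed linear map $A$, locates a point where $A$ is a proper $(C,h)$-subgradient of $f|_S$ in the sense of [12, Definition 5].

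## 4 A lower bound

We first build a random function whose slope is small only at points that are hard to find. We then nest copies of it so that their slopes add in squares. An algorithm must find such points in most of the nested copies to keep the total slope small.

Throughout, $I$ is an integer larger than a constant depending only on the dimension. We use the Huber function $\omega(v)=\|v\|^2/2$ for $\|v\|\le1$ and $\omega(v)=\|v\|-1/2$ otherwise.

### 4.1 A landscape with a hidden minimum

Let $d\ge2$. Choose $\chi=\chi(d)$ such that a uniform unit vector $u\in\mathbb R^d$ satisfies

$$
\Pr\big[\operatorname{dist}(v,\mathbb Ru)<11\|v\|/\lambda\big]\le\chi\lambda^{1-d}\qquad\forall v\in\mathbb R^d,\ \lambda>0 .
$$

Put

$$
T=2^I,\qquad \lambda=\big\lceil(2\chi IT)^{1/(d-1)}\big\rceil,\qquad \Lambda=\lambda^2 .
$$

For $0<t<T$ let $2^{\nu(t)}$ be the largest power of 2 dividing $t$, and let $\nu(0)=I$. Set $W_t=\lambda\Lambda^{\nu(t)}$ and $H_t=\lambda W_t$. With independent uniform unit vectors $u_1,\dots,u_{T-1}$, define

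$$
c_0=0,\quad b_0=0,\qquad c_t=c_{t-1}+H_tu_t,\quad b_t=b_{t-1}-H_t .
$$

The *block* of $j$ is the set of integers in $[j,j+2^{\nu(j)})$. Summing a geometric series shows that the lengths $H_t$ with $j<t<j+2^{\nu(j)}$ add up to at most $2W_j/\lambda$. For $j>0$, so do those with $j-2^{\nu(j)}<t<j$. In particular,

$$
\|c_l-c_j\|\le b_j-b_l\le2W_j/\lambda\quad\text{for $l$ in the block of }j. \tag{9}
$$

A *piece of index* $t$ is a function

$$
P(y)=\min_{z\in\Gamma}\{b_t+\|z-c_t\|+\Lambda\,\omega(y-z)\}, \tag{10}
$$

or a translate of it by a vector of $4W_0\mathbb Z^d$. Its *core* $\Gamma$ is either $\mathrm B(c_t,W_t)$ or, for $t\ge1$, the segment $[c_{t-1},c_t]$. We call the piece a *basin* in the first case and a *channel* in the second.

As an infimal convolution, $P$ is convex and has a $\Lambda$-Lipschitz gradient. This gradient equals $\Lambda\nabla\omega(y-z)$ for any minimizer $z$ in (10).

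The *landscape* $\Phi$ is the minimum of all pieces. A piece is *relevant* at $y$ if $P(y)\le\Phi(y)+1/(5\Lambda)$. It is *final* if its index is $T-1$.

**Lemma 3** *For every $y\in\mathbb R^d$:*

*(a) $|\Phi(y)|\le2\sqrt d\,\Lambda W_0$.*

*(b) A relevant piece that is not final satisfies $\|\nabla P(y)\|\ge1/4$.*

*(c) At most four relevant pieces satisfy $\|\nabla P(y)\|<\Lambda$.*

*Proof* (a) By (9), $\Phi\ge-W_0$. The upper bound comes from the nearest basin of index 0.

(b) We may assume that the piece is untranslated. If the minimizer $z$ in (10) differs from $c_t$, moving it towards $c_t$ shows that $\|\nabla P(y)\|\ge1$. So $\|\nabla P(y)\|<1/4$ forces $\|y-c_t\|<1/(4\Lambda)$. Testing the channel of index $t+1$ with $z=c_t+u_{t+1}/\Lambda$ then gives

$$
\Phi(y)\le b_t-\frac1\Lambda+\frac{25}{32\Lambda}<P(y)-\frac1{5\Lambda},
$$

so $P$ is not relevant.

(c) Such a piece has its core within distance 1 of $y$. All untranslated cores lie in $\mathrm B(0,W_0)$, so the translation is determined by $y$. Moreover $P(y)\ge b_t$, and $P(y)\le b_{t-1}+\Lambda/2$ if $t\ge1$. Consecutive $b_t$ differ by at least $\Lambda$, so the indices of two such pieces differ by at most one. ∎

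For $1\le j<T$, let $\mathcal A_j(y)$ be the event

$$
\operatorname{dist}(y,c_{j-1}+\mathbb Ru_j)<11\|y-c_{j-1}\|/\lambda .
$$

By the choice of $\lambda$,

$$
\Pr[\mathcal A_j(y)\mid u_1,\dots,u_{j-1}]\le1/(2IT). \tag{11}
$$

**Lemma 4** *For each $y\in\mathbb R^d$ and $1\le\tau<T$ there is a union $\mathcal L(y,\tau)$ of at most $I$ events $\mathcal A_j(y')$, with $j\ge\tau$ and $y'$ depending only on $y$, outside which no piece of index greater than $\tau$ is relevant at $y$.*

*Proof* Suppose first that $\|y\|\ge W_0/4$. Untranslated pieces of positive index have cores in $\mathrm B(0,3W_0/\lambda)$, so their values at $y$ are at least $-W_0+\Lambda(\|y\|-3W_0/\lambda-1/2)$. The basin of index 0 has value at most $W_0/4+\Lambda(\|y\|-W_0/4)$. Hence these pieces are not relevant.

We may therefore take $\mathcal L=\emptyset$ unless $y$ is closer than $W_0/4$ to $4W_0\mathbb Z^d$. In that case we translate so that $\|y\|<W_0/4$, and only untranslated pieces need attention. We claim that

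$$
\Phi(y)\le b_l+9\lambda\|y-c_l\|\qquad(0\le l<T). \tag{12}
$$

Put $r=\|y-c_l\|$, so that $r\le W_0/2$. Starting from $l$, repeatedly delete the lowest binary digit 1, and stop at the first number $j$ with $r\le W_j/2$. Then $l$ is in the block of $j$. By (9), $y\in\mathrm B(c_j,W_j)$, and so

$$
\Phi(y)\le b_j+\|y-c_j\|\le b_l+r+2(b_j-b_l).
$$

If $j=l$, this proves (12). Otherwise, the number $j'$ met just before $j$ satisfies $r>W_{j'}/2$, and $b_j-b_l\le H_{j'}+4W_{j'}/\lambda\le4\lambda r$. Again (12) follows.

We draw two consequences for $j\geq1$.

(i) *Outside $\mathcal A_j(y)$ we have $\|y-c_j\|>2W_j$, and no piece with index in the block of $j$ is relevant, except possibly the channel of index $j$.* The inequality holds because $H_j=\lambda W_j$. The pieces in question have cores in $\mathrm B(c_j,W_j)$. With $r=\|y-c_j\|$, their values are at least

$$
b_j-W_j+\Lambda(r-W_j-1/2)\ge b_j+\Lambda r/3,
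$$

which exceeds $\Phi(y)+1$ by (12).

(ii) *If $r=\|y-c_{j-1}\|\ge\lambda$ and the channel of index $j$ is relevant, then $\mathcal A_j(y)$ occurs.* With $z$ the minimizer in (10), the value of the channel is at least $b_{j-1}-r+(\Lambda-1)\|y-z\|-\Lambda/2$. By (12), $(\Lambda-1)\|y-z\|\le10\lambda r$, so $\|y-z\|<11r/\lambda$.

Now put $j_1=\tau$ and $j_{i+1}=j_i+2^{\nu(j_i)}$, for as long as these numbers are below $T$. There are at most $I$ of them, and their blocks partition $[\tau,T)$. Let $\mathcal L(y,\tau)=\bigcup_i\mathcal A_{j_i}(y)$.

Outside this event, (i) leaves only the channels of index $j_i$. For $i\ge2$, the index $j_i-1$ lies in the block of $j_{i-1}$. By (i) and (9), $\|y-c_{j_i-1}\|\ge W_{j_{i-1}}\ge\lambda$. So (ii) excludes these channels too. ∎

When points $y_1,y_2,\dots$ are submitted to the landscape, we use the following *disclosure rule*. At submission $\tau<T$, unless an earlier submission was lucky, we test whether $\mathcal L(y_\tau,\tau)$ occurs. If it does, the submission is *lucky* and all directions are disclosed. Otherwise only $u_\tau$ is disclosed.

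By Lemma 4, the disclosures determine the pieces relevant at $y_\tau$. A final piece can be relevant at $y_\tau$ only if $\tau\ge T-1$ or one of the first $\tau$ submissions was lucky.

**Lemma 5** *Suppose that each submitted point depends only on earlier disclosures and on data independent of the landscape. Then each test is lucky with conditional probability at most $1/T$.*

*Proof* Before test $\tau$, the vectors $u_1,\dots,u_{\tau-1}$ are known. The others have their original law, conditioned on avoiding fewer than $IT$ known events $\mathcal A_j(y')$ with $j\ge\tau$. By (11), this condition has probability at least $1/2$, while $\mathcal L(y_\tau,\tau)$ has probability at most $1/(2T)$. ∎

### 4.2 Nested landscapes

Let $m\ge3$ and $d=m-1$. Put

$$
J=28\Lambda^2,\qquad \eta=\Lambda^{-3},\qquad \theta=\eta^2\Lambda^{-I-1},\qquad \rho=\eta\theta^J .
$$

We build a tree in which each node $v$ has a vector $p_v\in\mathbb R^m$. A node is a leaf if it has depth $J+1$ or if $\|p_v\|\ge1/2$. Every other node is *internal* and carries a family of functions $Q$ on $\mathbb R^m$.

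- The root has depth 0, the vector 0 and the single function $Q=\omega$.
- Any other internal node $v$ has its own independent landscape. It carries the functions $Q=\Lambda^{-1}P\circ\Pi_v$, where $P$ runs over the pieces. Here $\Pi_v:\mathbb R^m\to\mathbb R^d$ has orthonormal rows, satisfies $\Pi_vp_v=0$, and is a fixed Borel function of $p_v$.
- The children of an internal node $v$ are the pairs $v'=(Q,w)$ with $w\in\eta\mathbb Z^m$, and $p_{v'}=p_v+\nabla Q(w)$.

The possible nodes have countably many labels, so all the landscapes can be drawn in advance. We call $Q$ relevant or final when its piece is, and the function at the root is always relevant. Each $Q$ and each $\nabla Q$ is 1-Lipschitz, and

$$
\|p_{v'}\|^2=\|p_v\|^2+\|\nabla Q(w)\|^2. \tag{13}
$$

Set $\Psi_v=0$ at the leaves. At an internal node set

$$
\Psi_v(x)=\min_{v'=(Q,w)}\{Q(x)+\eta\|x-w\|+\theta\,\Psi_{v'}(x/\theta)\}. \tag{14}
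$$

Let $g$ be the function $\Psi_v$ of the root.

By Lemma 3(a) and induction from the leaves, $|\Psi_v|\le\Lambda^{I+1}$ below the root, so the last term in (14) has modulus at most $\eta^2$. The minimum is therefore attained, and every minimizing pair satisfies

$$
Q(x)-\min_{Q'}Q'(x)+\eta\|x-w\|\le(\sqrt m+2)\eta^2. \tag{15}
$$

At the root we also obtain $|g(x)-\|x\||\le1$.

Every point $x$ *visits* the root. It visits a child $(Q,w)$ of a visited node of depth $i$ if $Q$ is relevant at $x/\theta^i$ and $\|x/\theta^i-w\|\le(m+3)\eta$. By (15), minimizing pairs meet these conditions with room to spare. Hence the visited nodes determine $g$ on a neighbourhood of $x$.

At any node, a point visits at most $\mu=4(2m+7)^m$ internal children. Indeed, an internal child has $\|\nabla Q(w)\|<1/2$ by (13). Thus $\|\nabla Q(x/\theta^i)\|<1$, and Lemma 3(c) applies.

**Lemma 6** *The function $g$ is 2-Lipschitz. For each $x$, at least one of the following holds.*

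*(a) Some $y$ with $\|y-x\|=\rho$ satisfies $g(x)-g(y)\ge2\rho/5$.*

*(b) The point $x$ visits a path from the root to depth $J+1$ that uses at least $3J/4$ final pieces.*

*Proof* Follow minimizing pairs $(Q_i,w_i)$ from the root to a leaf $v$. For every $y$,

$$
g(y)\le\sum_i\theta^i\big(Q_i(y/\theta^i)+\eta\|y/\theta^i-w_i\|\big),
$$

with equality at $y=x$. Also $\sum_i\nabla Q_i(w_i)=p_v$, and $\|y/\theta^i-w_i\|\le(m+4)\eta$ for $y\in\mathrm B(x,\rho)$. Since $(J+1)(m+5)\eta\le1/10$, we get

$$
g(y)\le g(x)+\langle p_v,y-x\rangle+\tfrac1{10}\|y-x\|\qquad\forall y\in\mathrm B(x,\rho).
$$

As $\|p_v\|\le3/2$ and $x$ is arbitrary, $g$ is 2-Lipschitz. If $\|p_v\|\ge1/2$, a step in the direction $-p_v$ gives (a).

Otherwise $v$ has depth $J+1$. By Lemma 3(b), each nonfinal piece on the path has

$$
\|\nabla Q_i(w_i)\|\ge\frac1{4\Lambda}-(m+3)\eta\ge\frac1{5\Lambda}.
$$

By (13) there are fewer than $25\Lambda^2/4<J/4$ of them, which gives (b). ∎

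**Proposition 1** *There is $\vartheta=\vartheta(m)>0$ with the following property. Suppose that a deterministic algorithm makes $N\le\vartheta TJ$ queries, each answered by the germ of $g$. Then its last query satisfies Lemma 6(a) with probability at least $1-2^{-J/2}$.*

*Proof* For each query $x$, process the visited internal nodes below the root in order of depth. At a node $v$ of depth $i$, submit $\Pi_vx/\theta^i$ to its landscape and apply the disclosure rule. The disclosures determine the visited children and their vectors, and finally the germ of $g$ at $x$.

Each disclosure concerns a single landscape and is selected using earlier disclosures only. Given the past, the landscapes thus remain independent, and Lemma 5 applies to every test.

Suppose that the last query visits a path as in Lemma 6(b). Let $t_i$ be the number of the first query that visits its node of depth $i$. Then $t_1\le\dots\le t_{J+1}\le N$. If the path uses a final piece at depth $i$, then either $t_{i+1}-t_i\ge T-2$ or that node has a lucky test at a time in $[t_i,t_{i+1}]$.

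For $\vartheta\le1/8$, the first alternative occurs at most $J/4$ times. Hence there are $e=J/2$ lucky tests along one path, at increasing depths $i_1<\dots<i_e$ and at nondecreasing times.

We count the possible descriptions of such a sequence. There are at most $2^J$ choices of depths and $\binom{N+e}{e}$ choices of times. Given these, specify the node of depth $i_r$ by its rank among the internal nodes of that depth that are visited at the given time and descend from the previously specified node. With $i_0=0$ this leaves at most $\mu^{i_r-i_{r-1}}$ choices, and so at most $\mu^J$ in all.

A description identifies each of its tests before that test is made. By Lemma 5, they are all lucky with probability at most $T^{-e}$. The probability of alternative (b) is therefore at most

$$
(2\mu)^J\binom{N+e}{e}T^{-e}\le\left(\frac{12\mu^2(N+e)}{eT}\right)^{e}\le2^{-e},
$$

provided that $\vartheta$ is small and $T$ is large. ∎

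**Theorem 3** *Let $m\ge3$, let $S$ be solid and $C$ coradiant, and suppose that $\varepsilon\|q\|\le1/8$ for some $q\in C$. Then*

$$
N_k=\Omega\big(k^{(m+2)/4}(\log k)^{-(m+4)/2}\big).
$$

*The bound remains valid if each evaluation returns the germ of $f$.*

*Proof* After a translation and a dilation we may assume $\mathrm B(0,5)\subset S$. Take $f=g\,q/(2\|q\|)$, which is 1-Lipschitz.

Fix the random seed of an algorithm and count its output $x\in S$ as its last query. If there are at most $\vartheta TJ$ queries, then with probability at least $1-2^{-J/2}$ some $y\in S$ satisfies

$$
r:=\|y-x\|\ge\rho,\qquad \tfrac12\big(g(x)-g(y)\big)\ge r/5. \tag{16}
$$

For $\|x\|\le4$ this follows from Proposition 1. For $\|x\|>4$ take $y=0$.

If $x'\in S$ and $\|x'-x\|\le\rho/20$, then (16) gives

$$
\tfrac12\big(g(x')-g(y)\big)\ge3r/20\ge\|y-x'\|/7 .
$$

By Lemma 1(b), $x'$ is not quasi efficient. Averaging over the seed, we find a realization of $f$ on which the algorithm succeeds with probability at most $2^{-J/2}$. Thus $N_k\ge\vartheta TJ-1$ whenever $2^{-k}\le\rho/20$.

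Finally, $\log\Lambda=O(I)$, so $\log(1/\rho)=O(JI^2)$. The values of $JI^2$ for consecutive $I$ have bounded ratio. For large $k$ we can therefore choose $I=O(\log k)$ with $2^{-k}\le\rho/20$ and $J=\Omega(k/\log^2k)$. Since $T=\Omega(\lambda^{m-2}/I)$ and $J=28\lambda^4$, we have $TJ=\Omega(J^{(m+2)/4}/I)$, as required. ∎

*Remark 2* For quasi weak efficient solutions, apply Theorem 3 to the coradiant set $\operatorname{int}C$. Every quasi proper efficient solution belongs to $\mathrm{QE}(f,S,C+(D\setminus\{0\}),h)$, and $C+(D\setminus\{0\})$ is coradiant. So for small $\varepsilon$ the lower bound holds for both kinds of solution.

## 5 Other error functions

The two bounds also give the cost of producing an exact solution for an error that combines a linear part and a fixed part.

**Corollary 1** *Under their respective assumptions, the bounds of Theorems 2 and 3 hold for the task of returning, with probability at least $2/3$, a point of $\mathrm{QE}(f,S,C,h_k)$, where $h_k(x,z)=\varepsilon\|x-z\|+2^{-k}$.*

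*Proof* If (2) holds with $\sigma\le\kappa_C(\xi)2^{-k}$ and $\beta$ as in Lemma 1, then $g(\bar x)-g(y)<\kappa_C(\xi)h_k(y,\bar x)$ for $y\in S\setminus\{\bar x\}$. Hence $\bar x$ is a solution.

For the lower bound, choose $I$ in the proof of Theorem 3 so that $\|q\|2^{-k}\le\rho/20$. Then $\|q\|h_k(y,x)\le r/8+r/20<r/5$ in (16), and Lemma 1(b) applies. ∎

The next result shows that growth of order $k^{m/4+O(1)}$ is particular to the first power of the distance.

**Theorem 4** *Let $h(x,z)=\varepsilon\|x-z\|^\alpha$ with $\varepsilon>0$.*

*(a) If $0<\alpha<1$ and $0\notin\operatorname{cl}\operatorname{conv}C$, then a fixed finite number of evaluations produces a point of $\mathrm{QE}(f,S,C,h)$. In particular, $N_k$ is bounded.*

*(b) Let $\alpha>1$, $m\ge2$ and $C$ be coradiant. If $S$ is convex and contains a ball of radius $R$, then $N_k=\infty$ whenever $2^{-k}\le R/4$.*

*Proof* (a) Take a unit vector $\xi$ with $\kappa_C(\xi)>0$, and $\sigma>0$ with $\sigma^{1-\alpha}<\varepsilon\kappa_C(\xi)$. Let $\bar x$ minimize $g=\langle\xi,f\rangle$ on a finite $\sigma$-net of $S$. For $y\in S$ with $r=\|y-\bar x\|>0$,

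$$
g(\bar x)-g(y)\le\min\{r,\sigma\}\le\sigma^{1-\alpha}r^\alpha<\kappa_C(\xi)h(y,\bar x).
$$

So $\bar x$ is quasi efficient.

(b) Assume $\mathrm B(0,R)\subset S$, and fix $q\in C$ and a budget $N$. Take one landscape in dimension $d=m$, with $I$ large. Put $a=2H_{T/2}/R$ and

$$
f(x)=\frac{\Phi(ax)}{a\Lambda}\,\frac q{\|q\|}.
$$

This mapping is 1-Lipschitz. By (9), the convex set $aS$ contains every $c_t$. Since $W_0=\lambda H_{T/2}$, it lies in $\mathrm B(0,W_0/4)$ for large $I$, and there $\Phi$ is attained only by untranslated pieces.

Let $y\in aS\setminus\{c_{T-1}\}$, and let a piece of index $t$ attain $\Phi(y)$. This piece is convex and its unique minimizer is $c_t$. By Lemma 3(b), $y\ne c_t$. Hence $\Phi$ decreases at least at a linear rate from $y$ towards $c_t$. As $\alpha>1$, Lemma 1(b) excludes $y/a$. The only possible solution is $c_{T-1}/a$, which lies within $2R/\Lambda$ of $(R/2)u_{T/2}$.

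Fix the seed of the algorithm and take $T>2N$. By Lemma 5, except with probability $N/T$, its output agrees with a function $\hat x$ of $u_1,\dots,u_N$ alone. Success then requires $\|\hat x-(R/2)u_{T/2}\|<R/2$, and hence $\langle\hat x,u_{T/2}\rangle>0$. The success probability is at most $1/2+N/T$, which is below $2/3$ for large $I$. Averaging over the seed completes the proof. ∎

## 6 Conclusions

The error function in the definition of quasi efficiency has a large effect on the cost of a solution. Consider Lipschitz problems on a convex body in dimension $m\ge3$, with $C$ coradiant and $0\notin\operatorname{cl}\operatorname{conv}C$. A power of the distance below one gives a bounded cost, and a power above one admits no finite budget. For a small linear error, $k$ digits of a solution cost $k^{m/4+O(1)}$ evaluations.

The exponents in (1) differ by $5/4$, and we have not determined the exact one. Theorem 3 gives no lower bound for $m\le2$, and we have not optimized the dependence on $\varepsilon$.

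## References

1. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. 35, 804–824 (2006)
2. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Ann. Probab. 11, 403–413 (1983)
3. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Am. Math. Soc. 303, 517–527 (1987)
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
6. Deville, R., Godefroy, G., Zizler, V.: A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. J. Funct. Anal. 111, 197–212 (1993)
7. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
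8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
9. Fernández-Duque, D., Shafer, P., Yokoyama, K.: Ekeland's variational principle in weak and strong systems of arithmetic. Selecta Math. 26, 68 (2020)
10. Gutiérrez, C., López, R., Novo, V.: Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions. Nonlinear Anal. 72, 4331–4346 (2010)
11. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)
12. Huerga, L., Jiménez, B., Luc, D.T., Novo, V.: A unified concept of approximate and quasi efficient solutions and associated subdifferentials in multiobjective optimization. Math. Program. 189, 379–407 (2021)
13. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
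14. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763 (2021)
15. Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)
16. Loridan, P.: ε-solutions in vector minimization problems. J. Optim. Theory Appl. 43, 265–276 (1984)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959
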